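# Convergence of Decentralized Stochastic Subgradient-based Methods over Arbitrary Time-varying Networks: A Necessary and Sufficient Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Xiao and Liu proved that a broad class of decentralized stochastic subgradient methods converges on nonsmooth nonconvex problems without Clarke regularity, provided that the agents apply one fixed, symmetric, connected mixing matrix at every step. We determine all sequences of mixing matrices for which this theorem holds. The matrices may be directed, unbalanced, and disconnected at every step. Measure time by the sum of the step-sizes. Then the theorem holds if and only if, on late time windows of every fixed length, the network forgets its state and gives all agents equal influence. For doubly stochastic matrices with diagonals bounded below, this means that the weight crossing each cut during such a window tends to infinity. We apply the criterion to decentralized SGD and to its momentum, sign and gradient-tracking variants. For step-sizes of order $1/k$ and randomly activated links, the critical activation probability is of order $(\log\log k)/k$.

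## 1 Introduction

We study $d\ge2$ agents that cooperate to solve

$$\min_{x\in\mathbb R^n} f(x):=\frac1d\sum_{i=1}^d f_i(x),\qquad f_i(x):=\frac1{|\mathcal S_i|}\sum_{s\in\mathcal S_i}F_i(x;s).\tag{DOP}$$

Only agent $i$ has access to the finite data set $\mathcal S_i$. The losses are locally Lipschitz, and may be nonconvex and not Clarke regular, as for ReLU networks. The links between the agents change over time. We ask how much communication is needed for subgradient-based methods to converge.

### 1.1 Existing works on decentralized optimization over time-varying networks

Tsitsiklis, Bertsekas and Athans [21] analyzed distributed gradient methods for smooth problems. They allowed polynomially growing gaps between messages, and worked with an average weighted by each agent's eventual influence. For convex problems, Nedić and Ozdaglar [16] assumed connectivity over windows with a bounded number of steps, and Aghajan and Touri [1] treated dependent random networks. Bianchi, Fort and Hachem [3] allowed polynomially vanishing communication rates for continuous mean fields. Morral, Bianchi and Fort [14] described the bias caused by unbalanced weights. Swenson et al. [18] covered Clarke regular objectives on a fixed graph with decaying weights.

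Exact conditions are known for pure averaging. Touri and Nedić [19, 20] showed that, in large classes of networks, consensus is equivalent to an infinite total flow across every cut; see also [5, 10]. This is not enough for optimization, because subgradient steps keep creating disagreement. We are not aware of an exact condition for subgradient methods over arbitrary sequences of networks.

### 1.2 Existing works on subgradient methods without Clarke regularity

The differential inclusion method [2] gives convergence of stochastic subgradient methods for definable functions [9] and conservative fields [6]. Boundedness of the iterates under coercivity was established in [11, 23]. For a single agent, convergence of the iterates and convergence rates are studied in [13, 8].

The closest work is that of Zhang, Xiao and Liu [24]. Their framework covers decentralized SGD (DSGD), its generalized momentum variant (DGSGD-M, which includes DSignSGD), and gradient tracking (DSGD-T). It uses a fixed mixing matrix, and they leave time-varying networks open. They later treated compressed communication [25]. Complexity bounds for other algorithms, based on randomized smoothing and a fixed matrix, appear in [22].

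| Work | Objective | Network | Type of condition |
|---|---|---|---|
| [16] | convex | connected on bounded windows | sufficient |
| [3] | smooth | random, polynomially vanishing rate | sufficient |
| [18] | Clarke regular | fixed graph, decaying weights | sufficient |
| [24] | definable | fixed, symmetric, connected | sufficient |
| This paper | definable | any sequence of stochastic matrices | necessary and sufficient |

*Table 1. Assumptions on the objective and the network. The noise models differ between these works; ours is that of [24].*

### 1.3 A general framework over time-varying networks

We let the mixing matrix in the framework of [24] depend on time:

$$Z_{k+1}=Z_kW_k-\eta_k(H_k+\Xi_{k+1}),\qquad Z_0=z_0\mathbf 1^\top.\tag{DSM}$$

The columns of $Z_k=[z_{1,k},\dots,z_{d,k}]\in\mathbb R^{m\times d}$ are the local states, $H_k$ holds the update directions, and $\Xi_{k+1}$ is the noise. We only require that $W_k$ be nonnegative with column sums equal to one.

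### 1.4 Contributions

Our main result, Theorem 3.3, states that the convergence theorem of [24] holds for (DSM) if and only if a mixing condition (M) and a balance condition (B) are satisfied. It covers random reshuffling and with-replacement sampling, with the same decay conditions on the step-sizes as in [24]. Both conditions are already forced by DSGD and DSignSGD together.

For doubly stochastic matrices with diagonals bounded below, the two conditions reduce to one cut condition (C), under which all the methods above converge. Condition (C) is necessary for DSGD and for each variant of DGSGD-M separately. For DSGD-T it is necessary for consensus to be uniform over runs. When the nonzero weights are bounded below, it is also necessary for the convergence of DSGD-T under with-replacement sampling.

Finally, we obtain sharp thresholds for rare communication and for random link failures.

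### 1.5 Organization

Section 2 fixes the notation. Section 3 proves the characterization, and Section 4 applies it to specific methods. Section 5 treats examples of networks, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Notations

We write $|\cdot|$ and $|\cdot|_1$ for the Euclidean and $\ell_1$ norms, $\mathbb B$ for the closed unit ball, $e_i$ for the coordinate vectors, and $\mathbf 1_S$ for the indicator vector of $S\subset[d]$. For $Z=[z_1,\dots,z_d]$, let

$$\|Z\|:=\max_i|z_i|,\qquad \operatorname{osc}(Z):=\max_{i,j}|z_i-z_j|.$$

For a set-valued map $\mathcal U$, let $\mathcal U^\delta(z):=\mathcal U(z+\delta\mathbb B)+\delta\mathbb B$.

Fix an integer $N\ge1$. The sets $\{lN,\dots,(l+1)N-1\}$ are called *epochs*. The step-sizes are $\eta_k=c\hat\eta_k$ with $c\in(0,1]$. The fixed positive sequence $\hat\eta_k$ is constant on epochs, tends to zero, and has infinite sum. Define

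$$t_k:=\sum_{l<k}\hat\eta_l,\qquad q(p,T):=\min\{q:t_q\ge t_p+T\},\qquad I(p,T):=\{p,\dots,q(p,T)-1\}.$$

We call $I(p,T)$ a *window of length* $T$. For any integer $J$ and all large $p$, it contains $J$ disjoint windows of length $T/(2J)$.

A family of numbers $a_k(c)\ge0$ is *negligible* if $\lim_k a_k(c)=0$ for each $c$, and $\sup_ka_k(c)\to0$ as $c\downarrow0$.

### 2.2 Mixing matrices

A *mixing matrix* is a nonnegative $W\in\mathbb R^{d\times d}$ with $\mathbf 1^\top W=\mathbf 1^\top$. It satisfies $\|ZW\|\le\|Z\|$ and $|Wu|_1\le|u|_1$. Its Dobrushin coefficient is

$$\rho(W):=\tfrac12\max_{i,j}|W(e_i-e_j)|_1=\max_{x\in[0,1]^{1\times d}}\operatorname{osc}(xW)\in[0,1].$$

We use the standard inequalities $\operatorname{osc}(ZW)\le\rho(W)\operatorname{osc}(Z)$ and $\rho(WW')\le\rho(W)\rho(W')$; see [17].

Unless stated otherwise, the sequence $\{W_k\}$ is deterministic. Put $W_{p:q}:=W_p\cdots W_{q-1}$ and $W_{q:q}:=I$. A diagonal subsequence of $W_{k:q}\mathbf 1/d$, as $q\to\infty$, yields probability vectors $\pi_k$ with

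$$\pi_k=W_k\pi_{k+1}.$$

We fix one such sequence. It is an absolute probability sequence in the sense of Kolmogorov (see [4]), and $\pi_{k+1}(i)$ is the eventual influence of the step taken by agent $i$ at time $k$. The sequence is unique if $\lim_q\rho(W_{k:q})=0$ for all $k$. For doubly stochastic matrices, $\pi_k=\mathbf 1/d$.

### 2.3 Conservative fields

Let $g$ be locally Lipschitz. A locally bounded, graph-closed map $D$ with nonempty values is a *conservative field* for $g$ if, along every absolutely continuous curve $x(\cdot)$ and for almost every $s$,

$$(g\circ x)'(s)=\langle v,\dot x(s)\rangle\quad\text{for all }v\in D(x(s)).$$

We use three facts from [6]. Conservativity is preserved by sums and convex hulls. The subdifferential of a finite convex function is conservative. If $g$ and $D$ are definable in an o-minimal structure, then $\{g(x):0\in D(x)\}$ is finite.

### 2.4 Differential inclusions

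A *trajectory* of $-\Phi$ is an absolutely continuous curve $v:[0,T]\to\mathbb R^m$, $T>0$, with $\dot v\in-\Phi(v)$ almost everywhere. A continuous function $\psi$ is a *Lyapunov function* with closed *stable set* $\mathcal A$ if every trajectory satisfies $\psi(v(T))\le\psi(v(0))$, with strict inequality when $v(0)\notin\mathcal A$.

## 3 The General Framework over Time-varying Networks

Section 3.1 states the main theorem and proves a pathwise convergence criterion. Sections 3.2 and 3.3 prove the two directions of the theorem. Section 3.4 expresses the mixing condition through cuts.

### 3.1 Basic assumptions and main results

Let $\underline\pi_k(i)$ be the minimum of $\pi_{l+1}(i)$ over all $l$ in the epoch containing $k$. For $N=1$ this is simply $\pi_{k+1}(i)$.

**Definition 3.1.** The network is *mixing*, respectively *balanced*, if for every $T>0$,

$$\lim_{p\to\infty}\rho\big(W_{p:q(p,T)}\big)=0,\tag{M}$$

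$$\lim_{p\to\infty}\sum_{k\in I(p,T)}\hat\eta_k\big(\underline\pi_k-\mathbf 1/d\big)=0.\tag{B}$$

Condition (B) has the form of the noise condition of Kushner and Clark [12]. It holds automatically for doubly stochastic matrices.

**Assumption 3.2.**

1. The maps $\Phi_i:\mathbb R^m\rightrightarrows\mathbb R^m$ have convex compact values. With $\Phi:=\frac1d\sum_i\Phi_i$, the inclusion $\dot z\in-\Phi(z)$ has a coercive Lyapunov function $\psi$ with stable set $\mathcal A$, and $\psi(\mathcal A)$ has empty interior.
2. There are maps $\mathcal U_{i,k}$, taken from a fixed finite family of locally bounded graph-closed maps with nonempty values, such that $\frac1N\sum_{k\in\mathcal E}\mathcal U_{i,k}(z)\subset\Phi_i(z)$ for every epoch $\mathcal E$ and every $z$, and
$$H_k\pi_{k+1}\in\sum_{i=1}^d\pi_{k+1}(i)\operatorname{conv}\mathcal U_{i,k}^{\delta_k}(z_{i,k}).\tag{3.1}$$
3. For every $R$ there are a constant $\ell_R\ge1$ and a negligible family $a_k^R(c)$ such that, whenever $\|Z_0\|,\dots,\|Z_k\|\le R$,
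$$\|H_k\|+\|\Xi_{k+1}\|\le\ell_R,\qquad 0\le\delta_k\le\ell_R\operatorname{osc}(Z_k)+a_k^R(c).$$
4. Either $\Xi_k\equiv0$, or $\hat\eta_k\log k\to0$ and $\Xi_k$ is a martingale difference sequence for a filtration to which $Z_k$ is adapted.

Inclusion (3.1) holds whenever the $i$-th column of $H_k$ lies in $\mathcal U_{i,k}^{\delta_k}(z_{i,k})$, so the agents need not know $\pi_k$. For doubly stochastic matrices it is the averaged inclusion of [24]. Random reshuffling corresponds to $\Xi_k\equiv0$, with an arbitrary order inside each epoch, as in [24]. With-replacement sampling corresponds to $N=1$.

An *instance* is a choice of the maps and bounds in Assumption 3.2. A *run* is a sequence that satisfies (DSM) and this assumption. A run *converges* if it is bounded, each sequence $\psi(z_{i,k})$ converges, and

$$\operatorname{dist}\big(Z_k,\{z\mathbf 1^\top:z\in\mathcal A\}\big)\to0.$$

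**Theorem 3.3.** *For an arbitrary sequence of mixing matrices, the following are equivalent.*

*(a) Conditions (M) and (B) hold.*

*(b) For every instance, compact set $\mathcal Z_0$ and $\epsilon\in(0,1)$, there is $c_0>0$ such that every run with $c\le c_0$ and $z_0\in\mathcal Z_0$ converges with probability at least $1-\epsilon$, and converges surely if $\Xi_k\equiv0$.*

The fixed matrices of [24] are doubly stochastic and satisfy $\rho(W^j)\to0$. They therefore satisfy (a) for every diminishing step-size sequence.

We first turn (M) and (B) into error bounds. Define

$$\mu_q:=\sum_{k<q}\hat\eta_k\,\rho(W_{k+1:q}),\qquad \beta_p(c):=\sup_{q\ge p,\ c(t_q-t_p)\le1}\Big|\sum_{k=p}^{q-1}\eta_k(\underline\pi_k-\mathbf 1/d)\Big|_1.$$

**Lemma 3.4.** *Condition (M) holds if and only if $\mu_q\to0$. Under (B), the family $\beta_p(c)$ is negligible.*

*Proof.* Submultiplicativity of $\rho$ gives, for $p\le q$,

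$$(t_q-t_p)\rho(W_{p:q})\le\mu_q\le\rho(W_{p:q})\mu_p+t_q-t_p.$$

The left inequality shows that $\mu_q\to0$ implies (M). Conversely, assume (M) and fix $T$. Choose $p_0$ so that $\rho(W_{p:q(p,T)})\le1/2$ and $\hat\eta_p\le T$ for $p\ge p_0$, and put $p_{j+1}=q(p_j,T)$. Then $\mu_{p_{j+1}}\le\mu_{p_j}/2+2T$, so $\limsup_j\mu_{p_j}\le4T$ and $\limsup_q\mu_q\le6T$. Let $T\downarrow0$.

Now assume (B) and fix $\epsilon>0$. Choose $p_0$ so that the sum in (B), with $T=\epsilon$, has $\ell_1$ norm at most $\epsilon^2$ for $p\ge p_0$. Split $\{p,\dots,q-1\}$ into consecutive windows of length $\epsilon$ and a remainder whose $\hat\eta$-sum is below $\epsilon$. For $q\ge p\ge p_0$ this gives

$$\Big|\sum_{k=p}^{q-1}\hat\eta_k(\underline\pi_k-\mathbf 1/d)\Big|_1\le\epsilon(t_q-t_p)+2\epsilon.$$

Hence $\beta_p(c)\le3\epsilon$ for $p\ge p_0$, and $\beta_p(c)\le3\epsilon+2ct_{p_0}$ for all $p$. ∎

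Fix $R$, and write $\ell=\ell_R$ and $\theta:=\inf\{k:\|Z_k\|>R\}$. The weighted average $\bar z_k:=Z_k\pi_k$ satisfies

$$\bar z_{k+1}=\bar z_k-\eta_k(H_k+\Xi_{k+1})\pi_{k+1}.\tag{3.2}$$

Let $u$ be the piecewise linear curve with $u(ct_k)=\bar z_k$. It is $\ell$-Lipschitz up to time $ct_\theta$. Unrolling (DSM) gives $Z_q=Z_0-\sum_{k<q}\eta_k(H_k+\Xi_{k+1})W_{k+1:q}$, and so

$$\max_i|z_{i,q}-\bar z_q|\le\operatorname{osc}(Z_q)\le2\ell c\mu_q\qquad(q\le\theta).\tag{3.3}$$

We collect the errors of a sample path in the quantities

$$\xi_p:=\sup_{q\ge p,\ c(t_q-t_p)\le1}\Big|\sum_{k=p}^{q-1}\eta_k\Xi_{k+1}\pi_{k+1}\mathbb 1_{k<\theta}\Big|,$$

$$\varepsilon_p:=\sup_{k\ge p}\big(\eta_k+c\mu_k+a_k^R(c)+\beta_k(c)+\xi_k\big).$$

Individual steps of (3.2) need not be close to $-\Phi$, because $\pi_k$ may oscillate forever. The next lemma shows that the oscillation averages out.

**Lemma 3.5.** *Fix an instance, $R$, and $T\in(0,1]$. Consider sample paths indexed by $\nu$, possibly with different values of $c$, and intervals $[s_\nu,s_\nu+T]\subset[ct_{p_\nu},ct_\theta]$. If $\varepsilon_{p_\nu}\to0$, then a subsequence of the curves $u_\nu(s_\nu+\cdot)$ converges uniformly on $[0,T]$ to a trajectory of $-\Phi$.*

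*Proof.* The curves are uniformly bounded and $\ell$-Lipschitz, so a subsequence converges uniformly to a Lipschitz curve $v$. Let $s\in(0,T)$ be a point of differentiability of $v$, and let $\epsilon>0$. By upper semicontinuity, there is $r>0$ such that every map $\mathcal U$ of the finite family satisfies $\mathcal U(v(s)+r\mathbb B)\subset\mathcal U(v(s))+\epsilon\mathbb B$.

Fix $0<h<\min\{r/\ell,T-s\}$. Let $K_\nu$ be the union of the epochs whose time spans lie in $[s_\nu+s,s_\nu+s+h]$. They cover this interval up to a length $2N\varepsilon_{p_\nu}$. For large $\nu$ and $k\in K_\nu$, it follows from (3.1), (3.3) and Assumption 3.2(3) that

$$H_k\pi_{k+1}=\sum_i\pi_{k+1}(i)g_{i,k},\qquad g_{i,k}\in\operatorname{conv}\mathcal U_{i,k}(v(s))+2\epsilon\mathbb B.$$

The vectors $g_{i,k}$ are bounded. Since $\underline\pi_k\le\pi_{k+1}$ entrywise,

$$\sum_{k\in K_\nu}\eta_k|\pi_{k+1}-\underline\pi_k|_1=\mathbf 1^\top\sum_{k\in K_\nu}\eta_k(\mathbf 1/d-\underline\pi_k)\le\varepsilon_{p_\nu}.$$

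The noise sum over $K_\nu$ also has norm at most $\varepsilon_{p_\nu}$. Therefore (3.2) yields

$$v(s)-v(s+h)=\lim_\nu\sum_i\sum_{k\in K_\nu}\eta_k\underline\pi_k(i)\,g_{i,k}.$$

The weight $\eta_k\underline\pi_k(i)$ is nonnegative and constant on epochs. The average of $g_{i,k}$ over an epoch lies in the convex compact set $\Phi_i(v(s))+2\epsilon\mathbb B$. Hence the inner sum lies in this set multiplied by $\sum_{k\in K_\nu}\eta_k\underline\pi_k(i)$, a factor that tends to $h/d$. Thus $(v(s)-v(s+h))/h\in\Phi(v(s))+2\epsilon\mathbb B$. Let $h\downarrow0$ and then $\epsilon\downarrow0$. ∎

We now apply the Lyapunov arguments of [2, 11, 23] to these limits.

**Proposition 3.6.** *Suppose Assumption 3.2 holds.*

1. *For every compact $\mathcal Z_0$ there are $R$ and $\alpha>0$ such that $z_0\in\mathcal Z_0$ and $\varepsilon_0\le\alpha$ imply $\theta=\infty$.*
2. *If $\theta=\infty$ and $\varepsilon_p\to0$, then the sample path converges.*

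*Proof.* We use the following observation twice. If $r\notin\psi(\mathcal A)$, then no trajectory satisfies

$$\psi(v(0))\le r=\psi(v(T)).\tag{3.4}$$

Indeed, (3.4) would force $\psi(v(0))=r$ and $v(0)\in\mathcal A$.

(1) Choose $r>\max_{\mathcal Z_0}\psi$ with $r\notin\psi(\mathcal A)$. Put $R=1+\max\{|z|:\psi(z)\le r\}$, and choose $T\in(0,1]$ with $\ell T<\operatorname{dist}(\mathcal Z_0,\{\psi\ge r\})$. If the claim fails, there are sample paths with $\varepsilon_0\to0$ and $\theta<\infty$. By (3.3), they eventually satisfy $|\bar z_\theta|>R-1$, so $\psi(\bar z_\theta)>r$. Thus $\psi\circ u$ first reaches $r$ at a time $s^*\le ct_\theta$, and $s^*>T$. Lemma 3.5 on the intervals $[s^*-T,s^*]$ gives a trajectory satisfying (3.4), a contradiction.

(2) Suppose $\psi\circ u$ does not converge. Choose $r'<r$ strictly between its lower and upper limits, with $r\notin\psi(\mathcal A)$. By uniform continuity of $\psi\circ u$, there is $T\in(0,1]$ such that every passage from $r'$ to $r$ takes time at least $T$. There are arbitrarily late first passages of this kind. Lemma 3.5 on their last $T$ time units again gives (3.4). Hence $\psi\circ u$ converges.

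If $u(s_\nu)\to z$ with $s_\nu\to\infty$, Lemma 3.5 gives a trajectory from $z$ along which $\psi$ is constant. So $z\in\mathcal A$. Finally, (3.3) transfers both conclusions to each agent. ∎

### 3.2 Convergence under random reshuffling and with-replacement sampling

*Proof of Theorem 3.3, (a)⇒(b).* Take $R$ and $\alpha$ from Proposition 3.6. By Lemma 3.4, the deterministic part of $\varepsilon_p$ is negligible. It therefore tends to zero, and it is at most $\alpha/2$ for all $p$ when $c$ is small. This settles the case $\Xi_k\equiv0$.

Otherwise, let $\omega_p:=\sup_{k\ge p}\hat\eta_k\log(k+2)$, which tends to zero. The martingale defining $\xi_p$ has increments bounded by $\ell\eta_k$, and $\sum\eta_k^2\le c\omega_p/\log(p+2)$ over its range. The maximal Azuma–Hoeffding inequality, applied to each coordinate, gives

$$\mathbb P(\xi_p>a)\le2m\,(p+2)^{-a^2/(2m\ell^2c\,\omega_p)}\qquad(a>0).$$

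These bounds are summable in $p$, so $\xi_p\to0$ almost surely. By dominated convergence, their sum tends to zero as $c\downarrow0$. Thus $\mathbb P(\sup_p\xi_p>\alpha/2)\le\epsilon$ for small $c$, and Proposition 3.6 applies. ∎

**Remark 3.7.** Suppose the network is random, independent of the sampling, and satisfies (M) and (B) almost surely. Conditioning on the network and using dominated convergence shows that the probability of convergence still tends to one as $c\downarrow0$.

### 3.3 Necessity of the two conditions

Both constructions below have $\Xi_k=0$ and $\delta_k=0$, satisfy (3.1) column by column, and work for every $c$.

*Proof of Theorem 3.3, (b)⇒(a).* We first prove (B). Let $m=d$. In each epoch, agent $i$ selects one step $k$ at which $\pi_{k+1}(i)$ is smallest. It uses the direction $z_{i,k}+\mathbf 1/d-Ne_i$ at that step, and $z_{i,k}+\mathbf 1/d$ at the others. Then $\Phi_i(z)=\{z+\mathbf 1/d-e_i\}$ and $\Phi(z)=\{z\}$, so we may take $\psi(z)=|z|^2$ and $\mathcal A=\{0\}$. If $\{p,\dots,q-1\}$ is a union of epochs, (3.2) gives

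$$\sum_{k=p}^{q-1}\eta_k(\underline\pi_k-\mathbf 1/d)=\bar z_q-\bar z_p+\sum_{k=p}^{q-1}\eta_kZ_k\pi_{k+1}.$$

By (b), $Z_k\to0$ for small $c$. Incomplete epochs at the ends of a late window contribute $o(1)$, so (B) follows.

Next, suppose (M) fails. Then there are $T>0$ and $\epsilon\in(0,1]$ such that $\rho(W_{p:q(p,T)})\ge\epsilon$ for infinitely many $p$. Call these windows bad. Let $m=1$,

$$\mathcal U_{i,k}(z)=\Phi_i(z)=z+[-2,2],\qquad\mathcal A=[-2,2],\qquad\psi=\operatorname{dist}(\cdot,\mathcal A).$$

Along trajectories $(\psi\circ v)'\le-\psi\circ v$, so this is an instance. While $\|Z_k\|<1$, every $H_k$ with $\|H_k\|\le1$ is admissible.

Put $a=\min\{1/2,1/(8cT)\}$ and $Z_0=0$. We alternate between two phases. In the first phase, use $H_k=0$ until $\operatorname{osc}(Z_k)\le a\epsilon cT$. If this never happens, the run does not converge. Otherwise, keep $H_k=0$ until the start of a bad window $\{p,\dots,q-1\}$ with $t_q-t_p\le2T$.

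The second phase is this window. Choose $i,j$ with $|W_{p:q}(e_i-e_j)|_1\ge2\epsilon$. For $p\le k<q$, let

$$w_k=W_{k+1:q}(e_i-e_j),\qquad s_k=a\operatorname{sgn}(w_k)^\top,\qquad H_k=(s_k\pi_{k+1})\mathbf 1^\top-s_k.$$

Then $\|H_k\|\le1$ and $H_k\pi_{k+1}=0$. Also $\mathbf 1^\top w_k=0$ and $|w_k|_1\ge2\epsilon$, so $H_kw_k\le-2a\epsilon$. Consequently,

$$z_{i,q}-z_{j,q}\ge2a\epsilon cT-\operatorname{osc}(Z_p)\ge a\epsilon cT.$$

Throughout both phases, $\bar z_k=0$ and $\operatorname{osc}(Z_k)\le a\epsilon cT+4acT<1$, so the directions are admissible. Repeating the two phases gives a run with $\operatorname{osc}(Z_k)\not\to0$, which contradicts (b). ∎

### 3.4 A cut criterion

For $\emptyset\ne S\subsetneq[d]$, define the flow across the cut by

$$\operatorname{fl}_k(S):=\sum_{i\in S,\,j\notin S}\big(W_k(i,j)+W_k(j,i)\big).$$

The following condition localizes the infinite flow property of [19] to windows:

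$$\lim_{p\to\infty}\sum_{k\in I(p,T)}\operatorname{fl}_k(S)=\infty\qquad\text{for every such }S\text{ and every }T>0.\tag{C}$$

To compare (C) with (M), we use

$$E_k(Z):=\sum_{i,j}W_k(i,j)|z_i-z_j|,\qquad\Gamma_k(Z):=\sum_{i,j}\pi_k(i)\pi_k(j)|z_i-z_j|.$$

Note that $\Gamma_k(Z)\le\operatorname{osc}(Z)$, and that $|xW_k-x|_1\le E_k(x)$ for a row vector $x$. The next lemma is a version, with inputs, of the known bounds on the total motion of averaging systems [7, 10]. It requires no connectivity.

**Lemma 3.8.** *Suppose $W_k(i,i)\ge\gamma>0$ and $\pi_k(i)\ge\pi_*>0$ for all $i,k$. If $Z_{k+1}=Z_kW_k+U_k$, then*

$$2\gamma\pi_*^2\sum_{k=p}^{q-1}E_k(Z_k)\le\Gamma_p(Z_p)+2\sum_{k=p}^{q-1}\|U_k\|.$$

*Proof.* Since $\pi_k=W_k\pi_{k+1}$,

$$\Gamma_k(Z)=\sum_{a,b}\pi_{k+1}(a)\pi_{k+1}(b)\sum_{i,j}W_k(i,a)W_k(j,b)|z_i-z_j|.$$

For $a\ne b$, the inner sum is at least $|ZW_k(e_a-e_b)|$. For $a=b$, keeping the terms with $i=a$ or $j=a$ bounds it below by $2\gamma\sum_iW_k(i,a)|z_i-z_a|$. Hence

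$$\Gamma_k(Z)\ge\Gamma_{k+1}(ZW_k)+2\gamma\pi_*^2E_k(Z).$$

Adding $U_k$ increases $\Gamma_{k+1}$ by at most $2\|U_k\|$. Sum over $k$. ∎

**Proposition 3.9.** *Condition (M) implies (C). Under the hypotheses of Lemma 3.8, (C) implies (M).*

*Proof.* For $x=\mathbf 1_S^\top$ we have $\|xW_k-x\|\le\operatorname{fl}_k(S)$. Telescoping gives $\rho(W_{p:q})\ge1-2\sum_{k=p}^{q-1}\operatorname{fl}_k(S)$. Under (M), all late windows of any fixed length therefore carry flow at least $1/4$. Subdividing windows gives (C).

For the converse we use the largest-gap argument of [15]. Fix $T$ and an integer $J$. For large $p$, the window $I(p,T)$ contains $J$ disjoint windows, each carrying flow at least one across every cut. Let $x_p\in[0,1]^{1\times d}$ and $x_{k+1}=x_kW_k$. By Lemma 3.8, one of these windows, starting at $p'$ say, satisfies

$$\sum_kE_k(x_k)\le\epsilon:=\frac1{2\gamma\pi_*^2J}.$$

The largest gap $g$ between consecutive ordered entries of $x_{p'}$ is at least $\operatorname{osc}(x_{p'})/(d-1)$, and it defines a cut. During this window the total $\ell_1$ motion is at most $\epsilon$. So entries on opposite sides of the cut stay at least $g-\epsilon$ apart, and the flow bound gives $g-\epsilon\le\epsilon$. The oscillation is nonincreasing, whence $\rho(W_{p:q(p,T)})\le2(d-1)\epsilon$. Since $J$ is arbitrary, (M) follows. ∎

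## 4 Convergence Properties of Decentralized Subgradient-based Methods

We now apply Section 3 to the three methods of [24], under the assumptions on the problem made there.

**Assumption 4.1.** The function $f$ is coercive. Each $F_i(\cdot;s)$ is definable and has a definable conservative field, all in one o-minimal structure.

Let $D_{f_i}$ be the convex hull of the average of these fields over $\mathcal S_i$, and let $D_f:=\frac1d\sum_iD_{f_i}$. The field of a batch is the average of the fields of its samples. A *sampled subgradient matrix* at $X$ has its $i$-th column in the field of the current batch of agent $i$, evaluated at $x_i$.

**Assumption 4.2.** One of the following schemes is used.

- **Random reshuffling.** In each epoch, the $N$ batches of agent $i$ have equal size and partition $\mathcal S_i$. Their order is arbitrary.
- **With-replacement sampling.** Here $N=1$ and $\hat\eta_k\log k\to0$. Batches are drawn uniformly and independently of the past, and subgradients are selected measurably.

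We call a method *convergent* if, for every problem satisfying Assumption 4.1, every initial point and every $\epsilon>0$, the following holds for all small $c$ and all selections of subgradients. With probability at least $1-\epsilon$, and surely under reshuffling, $X_k$ is bounded, each $f(x_{i,k})$ converges, and every cluster point is of the form $x\mathbf 1^\top$ with $0\in D_f(x)$. This is the conclusion of [24, Theorems 4.4, 4.7 and 4.9].

Some statements concern the following class of networks.

**Assumption 4.3.** Each $W_k$ is doubly stochastic, and $W_k(i,i)\ge\gamma>0$ for all $i,k$.

In this class (B) is automatic, and (M) is equivalent to (C). To prove necessity we use the strongly convex test problem

$$f_i(x)=x^2+\tfrac12x|x|-b_ix,\qquad x\in\mathbb R,\qquad b=(1,\dots,1,1-d),\tag{4.1}$$

with exact gradients $2x+|x|-b_i$. Its only critical point is $0$, and $|b\mathbf 1_S|\ge1$ for every cut $S$.

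**Lemma 4.4.** *Suppose Assumption 4.3 holds, and let $w_k\in\mathbb R^{1\times d}$.*

1. *If $\|w_{k+1}\|\le\|w_k\|+C\eta_k(1+\|w_k\|)$ and $\lim_p\min_{k\in I(p,T)}\|w_k\|=0$ for every $T$, then $w_k\to0$.*
2. *If $w_k\to0$ and $w_{k+1}=w_kW_k+\eta_k(b+o(1))$, then (C) holds.*

*Proof.* (1) Every large $k$ is preceded by a window $I(p,T)$ with $t_k-t_p\le2T$. Hence $1+\|w_k\|\le(1+o(1))e^{2CT}$. Let $T\downarrow0$.

(2) Double stochasticity gives

$$|(W_k-I)\mathbf 1_S|_1=\operatorname{fl}_k(S).\tag{4.2}$$

Multiply the recursion by $\mathbf 1_S$ and sum over $I(p,T)$. This yields

$$cT\le o(1)+\sup_{k\ge p}\|w_k\|\sum_{k\in I(p,T)}\operatorname{fl}_k(S),$$

so the last sum tends to infinity. ∎

### 4.1 Decentralized stochastic subgradient descent

With $G_k$ a sampled subgradient matrix at $X_k$, DSGD iterates

$$X_{k+1}=X_kW_k-\eta_kG_k,\qquad X_0=x_0\mathbf 1^\top.$$

**Theorem 4.5.** *Suppose Assumption 4.2 holds.*

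1. *DSGD is convergent if (M) and (B) hold, and is not convergent if (B) fails.*
2. *Under Assumption 4.3, DSGD is convergent if and only if (C) holds. If (C) fails, then on problem (4.1) even the average iterate does not tend to the minimizer, for any $c$ and $x_0$.*

*Proof.* (1) Take $\Phi_i=D_{f_i}$, $\psi=f$, $\mathcal A=\{x:0\in D_f(x)\}$ and $\delta_k=0$. Under reshuffling, let $H_k=G_k$ and let $\mathcal U_{i,k}$ be the batch field. Under with-replacement sampling, let $H_k$ be the conditional mean of $G_k$, let $\Xi_{k+1}=G_k-H_k$, and let $\mathcal U_{i,k}=D_{f_i}$.

Along a trajectory, $(f\circ v)'=-|\dot v|^2$. If $f$ does not decrease, then $v$ is constant and lies in $\mathcal A$. The set $f(\mathcal A)$ is finite by Section 2.3, and the fields are locally bounded. So Assumption 3.2 holds and Theorem 3.3 applies. The first construction in Section 3.3 is DSGD on quadratic losses, which shows that (B) is necessary.

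(2) Sufficiency follows from (1) and Proposition 3.9. On problem (4.1), the average iterate satisfies

$$\bar x_{k+1}=\bar x_k-\eta_k\Big(2\bar x_k+\frac1d\sum_i|x_{i,k}|\Big).$$

If $\bar x_k\to0$, then $\sum_{k\in I(p,T)}\eta_k\|X_k\|\to0$ for every $T$. Lemma 4.4(1) gives $X_k\to0$. Then $G_k\to-b$, and Lemma 4.4(2) gives (C). ∎

### 4.2 Decentralized generalized SGD with momentum

Let $\tau>0$, and let $\phi:\mathbb R^n\to\mathbb R$ be convex with unique minimizer $0$. Starting from $X_0=x_0\mathbf 1^\top$ and $Y_0=y_0\mathbf 1^\top$, DGSGD-M iterates

$$X_{k+1}=X_kW_k-\eta_kQ_k,\qquad Y_{k+1}=(1-\tau\eta_k)Y_kW_k+\tau\eta_kG_k.$$

Here the $i$-th column of $Q_k$ lies in $\partial\phi(y_{i,k})$, and $G_k$ is a sampled subgradient matrix at $X_{k+1}$. The choice $\phi=|\cdot|^2/2$ gives DSGD with momentum. The choice $\phi=|\cdot|_1$ gives DSignSGD, with $\operatorname{sign}(0)=[-1,1]$ as in [24].

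**Theorem 4.6.** *Suppose Assumption 4.2 holds.*

1. *DGSGD-M is convergent if (M) and (B) hold. DSignSGD is not convergent if (M) fails.*
2. *Under Assumption 4.3, DGSGD-M is convergent if and only if (C) holds. If (C) fails, no run on problem (4.1) satisfies $X_k\to0$, for any $\phi$, $\tau$ and $c$.*

*Proof.* (1) Stack $X_k$ and $Y_k$ into $Z_k$. The update direction is then $(Q_k,\tau Y_kW_k-\tau G_k)$. Split $G_k$ as in the previous proof, and replace each field $D$ used there by

$$(x,y)\mapsto\partial\phi(y)\times\tau\big(y-D(x)\big).$$

Inclusion (3.1) holds column by column with $\delta_k=(1+\tau)\operatorname{osc}(Z_k)+\eta_k\|Q_k\|$. Assumption 3.2(3) follows from local boundedness.

As in [23, 24], take the coercive function $\psi=f+\phi/\tau$ and the set $\mathcal A=\{(x,0):0\in D_f(x)\}$. Along a trajectory, $\dot x=-s$ and $\dot y=\tau(g-y)$ with $s\in\partial\phi(y)$ and $g\in D_f(x)$. Hence

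$$\frac{d}{dt}\psi=-\langle s,y\rangle\le-\big(\phi(y)-\phi(0)\big).$$

If $\psi$ does not decrease, then $y\equiv0$ and $g=0$ almost everywhere. Since $\mathcal A$ is closed, the trajectory starts in $\mathcal A$. The set $\psi(\mathcal A)$ is finite, so Theorem 3.3 applies. On a convergent run $Y_k\to0$, and therefore $f(x_{i,k})$ converges.

For $f_i(x)=\max\{|x|-1,0\}$ and $y_0=0$, we have $Y_k=0$ as long as the iterates stay in $(-1,1)$. The second construction in Section 3.3 is then a run of DSignSGD, with $Q_k=H_k$. So (M) is necessary.

(2) Sufficiency follows from (1). Suppose that $X_k\to0$ on problem (4.1). Then $G_k\to-b$, the sequence $Y_k$ is bounded, and $Y_{k+1}=Y_kW_k+O(\eta_k)$. By Lemma 3.8, $\sum_{k\in I(p,T)}E_k(Y_k)$ is bounded in $p$. The update of $X_k$ gives the identity

$$\eta_k\langle Q_k,Y_k\rangle=\langle X_k,Y_k\rangle-\langle X_{k+1},Y_{k+1}\rangle+\langle X_{k+1},Y_{k+1}-Y_k\rangle+\langle X_k,Y_k(W_k^\top-I)\rangle.$$

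By double stochasticity, both $|Y_k(W_k-I)|_1$ and $|Y_k(W_k^\top-I)|_1$ are at most $E_k(Y_k)$. Hence the sum of the right-hand side over $I(p,T)$ tends to zero.

Since $\langle Q_k,Y_k\rangle\ge\sum_i(\phi(y_{i,k})-\phi(0))$, it follows that $\min_{k\in I(p,T)}\|Y_k\|\to0$. Lemma 4.4(1) gives $Y_k\to0$. Lemma 4.4(2), applied to $-Y_k/\tau$, gives (C). ∎

### 4.3 Decentralized SGD with gradient tracking

With $G_k$ a sampled subgradient matrix at $X_k$, DSGD-T iterates

$$X_{k+1}=X_kW_k-\eta_kV_k,\qquad V_{k+1}=(V_k+G_{k+1}-G_k)W_k.$$

Here $X_0=x_0\mathbf 1^\top$ and $V_0=G_0+\Delta_0$, for a fixed $\Delta_0$ with $\Delta_0\mathbf 1=0$.

The bound on $V_k$ in [24] relies on a spectral gap, which is not available under (C). The differences $G_{k+1}-G_k$ need not be small either, because the losses are nonsmooth. We instead apply Lemma 3.8 backward in time.

**Theorem 4.7.** *Suppose Assumptions 4.2 and 4.3 hold.*

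1. *Under (C), DSGD-T is convergent. For noiseless problems and small $c$, $\operatorname{osc}(X_k)\to0$ uniformly over all runs from a given initial point.*
2. *If (C) fails, this uniformity fails for every $c$ on the problem $f_i(x)=\big||x|-1\big|$, with Clarke subgradients, $x_0=0$ and $\Delta_0=0$.*
3. *If (C) fails and all nonzero entries of the $W_k$ are at least $\gamma$, then DSGD-T is not convergent under with-replacement sampling.*

*Proof.* The matrix $\Delta_k:=V_k-G_k$ satisfies

$$\Delta_{k+1}=\Delta_kW_k+G_{k+1}(W_k-I).\tag{4.3}$$

(1) Fix $i$ and $q$, and put $w_k=W_{k:q}e_i$. By (4.3),

$$\Delta_qe_i=\Delta_0w_0+\sum_{k<q}G_{k+1}(w_k-w_{k+1}).$$

The rows $w_k^\top=w_{k+1}^\top W_k^\top$ follow an averaging iteration in reverse time, whose matrices satisfy Assumption 4.3. Apply Lemma 3.8 with $\pi_*=1/d$ and $\Gamma(e_i^\top)=2(d-1)/d^2$. It gives $\sum_k|w_k-w_{k+1}|_1\le(d-1)/\gamma$, so

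$$\|V_q\|\le\|\Delta_0\|+\Big(1+\frac{d-1}\gamma\Big)\max_{k\le q}\|G_k\|.$$

Take the maps and the noise from the proof of Theorem 4.5, and set $H_k=V_k-\Xi_{k+1}$. The bound above verifies Assumption 3.2(3). By (4.3), $\Delta_k\mathbf 1=0$ for all $k$, which verifies (3.1). The claims follow from Theorem 3.3 and (3.3).

For (2) and (3), let $S$ be a cut at which (C) fails. Subdividing windows of bounded flow shows the following. For every $a>0$, there are $T\le1/2$ and arbitrarily late windows $I(p,T)=\{p,\dots,q-1\}$ whose total flow across $S$ is less than $a$.

(2) Take such a window with $a=1/8$, and put $\sigma=(2\mathbf 1_S-\mathbf 1)^\top$. Choose $G_k=0$ for $k\le p$, and $G_k=-\sigma$ for $p<k\le q$. Then $X_k=0$ for $k\le p+1$, and

$$X_k=\sum_{l=p+1}^{k-1}\eta_l\,\sigma W_{p:l}W_{l+1:k}\qquad(p<k\le q).$$

Since $\|\sigma W_l-\sigma\|\le2\operatorname{fl}_l(S)$, each row $\sigma W_{p:l}W_{l+1:k}$ is within $1/4$ of $\sigma$. Hence, for late windows,

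$$\frac34\sum_{l=p+1}^{k-1}\eta_l\le\sigma_ix_{i,k}\le\sum_{l=p+1}^{k-1}\eta_l<1.$$

The chosen subgradients are admissible, because $\partial f_i(0)=[-1,1]$ and $f_i'(x)=-\operatorname{sgn}x$ for $0<|x|<1$. So there are runs with $\operatorname{osc}(X_q)\ge cT$ for arbitrarily large $q$.

(3) Use the two samples $f_i(x)\pm x$, with $f_i$ from (4.1), and take $\Delta_0=0$. Then $G_k$ is the exact gradient plus a row $\zeta_k$ of independent random signs. Take the windows above with $a=\gamma$. They carry no flow across $S$, so $W_k\mathbf 1_S=\mathbf 1_S$ on them. By (4.3), $r_k:=\Delta_k\mathbf 1_S$ is constant on each of them, and

$$(X_p-X_q)\mathbf 1_S=\sum_{k=p}^{q-1}\eta_k(r_p+G_k\mathbf 1_S).$$

The variance of $\sum_{k=p}^{q-1}\eta_k\zeta_k\mathbf 1_S$ tends to zero. Therefore, along these windows,

$$\mathbb P\big(X_k\to0\ \text{ and }\ |r_p-b\mathbf 1_S|\ge\gamma\big)\to0.$$

We claim that $\mathbb P(|r_p-b\mathbf 1_S|\ge\gamma)\ge2^{-d}$. If no flow crosses $S$ before time $p$, then $r_p=0$ and the claim is clear. Otherwise, let $l<p$ be the last step with positive flow, so that $r_p=r_{l+1}$. By (4.3), $r_{l+1}$ is a function of $\zeta_0,\dots,\zeta_l$ plus $\zeta_{l+1}(W_l-I)\mathbf 1_S$. By (4.2), the last term takes each of the values $\pm\operatorname{fl}_l(S)$ with probability at least $2^{-d}$. Since $\operatorname{fl}_l(S)\ge\gamma$, the claim follows.

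Thus $\mathbb P(X_k\to0)\le1-2^{-d}$ for every $c$. ∎

## 5 Examples of Networks

### 5.1 Rare or weak communication

Let $W$ be a fixed mixing matrix of a connected graph, as in [24]. Suppose the agents apply $W$ at times $k_1<k_2<\cdots$ and take local steps otherwise. Then (C) holds exactly when $t_{k_{j+1}}-t_{k_j}\to0$. For step-sizes of order $k^{-a}$ with $0<a\le1$, this reads

$$k_{j+1}-k_j=o(k_j^a).$$

If instead $W_k=(1-\lambda_k)I+\lambda_kW$ with $\lambda_k\in[0,1]$, then (C) holds exactly when $\sum_{k\in I(p,T)}\lambda_k\to\infty$ for every $T$. In particular, it holds if $\lambda_k/\hat\eta_k\to\infty$, and fails if this ratio is bounded.

### 5.2 Random link failures

Random communication costs an additional logarithm of the elapsed time $t_k$.

**Proposition 5.1.** *Fix a connected graph. Suppose each edge is active at step $k$ with probability $P_k\le1/2$, independently over edges and steps. Give active edges the weight $1/d$ in both directions, and put the remaining weight on the diagonal. Then (C) holds almost surely if*

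$$\frac{P_k}{\hat\eta_k\log t_k}\to\infty,$$

*and fails almost surely if the upper limit of this ratio is finite.*

*Proof.* Let $K_j=\{k:jT\le t_k<(j+1)T\}$, so that $\sum_{k\in K_j}\hat\eta_k\to T$. Suppose the ratio diverges. For large $j$, a given edge is inactive throughout $K_j$ with probability at most $\exp(-\sum_{k\in K_j}P_k)\le j^{-2}$. Apply the Borel–Cantelli lemma for each $T=1,1/2,1/3,\dots$. Almost surely, for each of these $T$, every edge is active at least once in every late block. This gives (C).

Now suppose the ratio is eventually at most $M$. Let $L$ be the number of edges, and take $T=1/(4LM)$. For large $j$, all edges are inactive throughout $K_j$ with probability at least $\exp(-2L\sum_{k\in K_j}P_k)\ge1/j$. These events are independent, so infinitely many occur almost surely, and (C) fails. ∎

These matrices satisfy Assumption 4.3, and their nonzero entries are at least $1/d$. The threshold therefore applies to all three methods under with-replacement sampling. It equals $k^{-a}\log k$ for step-sizes of order $k^{-a}$ with $0<a<1$, and $(\log\log k)/k$ for step-sizes of order $1/k$.

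### 5.3 Unbalanced weights

The next result covers networks that are doubly stochastic only in conditional mean, in the spirit of [3, 1].

**Proposition 5.2.** *Let $N=1$ and $\sum_k\hat\eta_k^2<\infty$. Suppose the $W_k$ are random, $\mathbb E[W_k\mathbf 1\mid W_0,\dots,W_{k-1}]=\mathbf 1$, and $\mathbb E\rho(W_{p:q})\le C\lambda^{q-p}$ for some $\lambda\in(0,1)$ and all $p\le q$. Then (M) and (B) hold almost surely.*

*Proof.* Since $\rho^2\le\rho$, Minkowski's inequality gives $(\mathbb E\mu_q^2)^{1/2}\le\sqrt C\sum_{k<q}\hat\eta_k\lambda^{(q-k-1)/2}$. By Young's convolution inequality, $\sum_q\mathbb E\mu_q^2<\infty$. So $\mu_q\to0$ almost surely, which is (M).

Define $A_0=0$ and $A_{k+1}=A_kW_k+\hat\eta_k(I-\mathbf 1\mathbf 1^\top/d)$. Then

$$\operatorname{osc}(A_q)\le2\mu_q,\qquad A_q\pi_q=\sum_{k<q}\hat\eta_k(\pi_{k+1}-\mathbf 1/d).$$

The sequence $A_q\mathbf 1/d$ is a martingale with increments bounded by $2\mu_q$, so it converges almost surely. It differs from $A_q\pi_q$ by at most $2\mu_q$. Hence the series on the right converges, which gives (B). ∎

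The two sampling schemes can also have different answers. Let $d=2$, and let $W_k$ alternate between

$$\begin{pmatrix}1/2&0\\1/2&1\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}1&1/2\\0&1/2\end{pmatrix}.$$

Then (M) holds, and $\pi_k$ alternates between $(1/3,2/3)^\top$ and $(2/3,1/3)^\top$. For $N=1$ and nonincreasing step-sizes, (B) holds by the alternating series test. For $N\ge2$ we have $\underline\pi_k=(1/3,1/3)^\top$, so (B) fails. Thus DSGD is convergent under with-replacement sampling, whereas some reshuffling order prevents convergence.

## 6 Conclusion

We have characterized the time-varying networks on which the convergence theorem of Zhang, Xiao and Liu holds. The network must mix, and must balance the influence of the agents, on every late window measured by the sum of the step-sizes. For doubly stochastic weights with diagonals bounded below, this is a condition on the flow across cuts.

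Two questions about individual methods remain open. Outside Assumption 4.3, our proof that (M) is necessary uses set-valued directions, and we do not know the exact condition for DSGD alone. For DSGD-T with arbitrarily small weights, we have shown that (C) is necessary for uniform consensus, but not that it is necessary for the convergence of each run. Our results concern $D_f$-critical points, and we make no claim about convergence rates or the avoidance of spurious critical points.
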